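\documentclass[a4paper,11pt]{elsarticle}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newdefinition{assumption}{Assumption}
\newdefinition{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{\textit{#1}}}

\begin{document}
\begin{frontmatter}
\title{Sharing Incentive and the Core in Chance-Constrained Multi-Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pooling resources is justified only if no user, and no group of users, would do
better on a proportional share of them. Under chance constraints this can fail,
because quantiles are not subadditive and the feasible set is not convex. We show
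that, for independent requirements with increasing failure rate, the guarantees of
deterministic fair allocation hold above universal confidence levels. A group
strategy-proof, envy-free and Pareto-efficient mechanism with sharing incentive
exists if and only if the confidence level is at least $\theta_0=0.71533\ldots$.
From $\theta_1=0.88307\ldots$ on, every instance has an envy-free and
Pareto-efficient allocation in the core. These levels do not depend on the numbers
of users and resources, on the distributions, or on the ambiguity about them. The
main step is an inequality for sums of independent variables: the quantile of the
total can be divided among the summands so that no subset is charged more than the
quantile of its own sum. The charges are explicit and are built from relative
entropies. Thus the Value-at-Risk capital allocation game has a nonempty core, and
high quantiles of sample means are nonincreasing in the sample size, with no
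symmetry assumption. For Pareto-type tails, sharing incentive holds above a level
independent of the number of users exactly when the tail index exceeds one.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A shared cluster admits jobs before their resource requirements are known. Its
operator therefore overcommits, and promises only that each capacity will suffice
with probability at least $\theta$ \cite{Cohen19}. Each of the $d$ users could
instead run a private cluster of $1/d$ the size at the same confidence level, and
any $k$ users could run one of $k/d$ the size. This paper asks when the shared
cluster can match these alternatives while remaining efficient and free of envy.

For deterministic requirements there are two standard answers. Dominant Resource
Fairness (DRF) \cite{Ghodsi11} is Pareto-efficient, envy-free and group
strategy-proof, and gives each user at least what a private share would give
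\cite{Ghodsi11,Parkes15,LiXue13}. The last property is called sharing incentive.
Competitive equilibrium from equal incomes \cite{Varian74} gives up
strategy-proofness, but extends sharing incentive to every group, that is, it lies
in the core. A family of fairness--efficiency tradeoffs based on dominant shares is
developed in \cite{Joe13}. All of these results use the fact that the capacity
needed by a group is the sum of the capacities needed by its members.

For random requirements, \cite{Donahue20} studies fairness when a resource is split
in advance rather than pooled. Our starting point is the work of Lei, Singla and
Mehrotra \cite{Lei25}, who bring chance constraints and moment-based ambiguity sets
into dominant resource allocation and formulate stochastic fairness properties.
They do not consider strategy-proofness or groups. Their sharing incentive is stated
in terms of expected dominant shares, and in that form it can be infeasible even for
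one user (Section~\ref{sec:alt}). We compare instead with what users could achieve
on their own under the same chance constraint. This leads to questions about
quantiles of sums.

The quantile, or Value-at-Risk, is not subadditive in general \cite{Artzner99}, and
the standard construction of core allocations of risk capital relies on convexity
\cite{Denault01}. The classical positive results assume symmetry. For
$\theta\ge1/2$, the quantile of a weighted sum is convex in the weights for
elliptical laws \cite{EMS02} and for symmetric log-concave laws \cite{Lagoa05}; see
also \cite{Proschan65,Ibragimov09}. Without symmetry there are results for
particular families, such as gamma variables \cite{Bock87}, and for a fixed
portfolio as $\theta\to1$. Recent results of the second kind include asymptotic
subadditivity for heterogeneous tails \cite{Chen26} and tail convexity for lognormal
portfolios \cite{Gach26}. The opposite inequality for infinite means is studied in
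\cite{CLW26}. In contrast, we work at a fixed level, uniformly over a nonparametric
class of skewed laws and over the number of summands. In this class convexity fails
at every level.

\subsection{Contributions}

We consider independent requirements with increasing failure rate (IFR). This class
contains every log-concave density on $[0,\infty)$, including the uniform and
triangular densities used at $\theta=0.95$ in \cite{Lei25}. Let $L_0$ and $L_1$ be
the positive solutions of $e^{L_0}=1+2L_0$ and $L_1-\log(1+L_1)=1$, and set
\[
\theta_0=1-e^{-L_0}=0.71533\ldots,\qquad \theta_1=1-e^{-L_1}=0.88307\ldots.
\]

Our main result is that for $\theta\ge\theta_1$ the quantile of a sum of independent
IFR variables can be split into charges that no group would reject
(Theorem~\ref{thm:charges}). To our knowledge, this was not known at any universal
level, even for log-concave densities. The usual marginal-cost charges fail at every
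level. Ours start from a user's mean requirement given an overflow, and subtract a
rebate proportional to the information that the overflow carries about that user.
From this we deduce that the multi-resource problem always has an envy-free and
Pareto-efficient allocation in the core (Theorem~\ref{thm:core}).

For individual users we find the exact threshold. Quantiles are subadditive on
independent IFR variables if and only if $\theta\ge\theta_0$
(Theorem~\ref{thm:sub}). At these levels a quantile version of DRF has all four
properties of DRF, and below them no mechanism has sharing incentive
(Theorem~\ref{thm:drf}). Theorem~\ref{thm:heavy} treats heavy tails. The allocation
results concern the chance constraints themselves, not convex approximations of
them, and they allow ambiguity sets such as those given by bounds on means and
variances. We do not determine the exact threshold for the core, which by our
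results lies in $[\theta_0,\theta_1]$.

Section~\ref{sec:model} gives the model and the quantile inequalities.
Section~\ref{sec:prop} defines the fairness properties and states the result on the
core, and Section~\ref{sec:alg} presents the mechanism. Section~\ref{sec:alt} shows
what fails in alternative models, and Section~\ref{sec:concl} concludes. The proofs
are in the appendix.

\section{Proposed Model}\label{sec:model}

Let $N=\{1,\dots,d\}$ be the set of users, and let resource $i\in\{1,\dots,m\}$ have
capacity $c_i>0$. Jobs are divisible. User $j$ runs $x_j\ge0$ jobs and then consumes
$r_{ij}x_j$ units of resource $i$. When the $r_{ij}$ are known, the constraints are
$\sum_j r_{ij}x_j\le c_i$, and DRF is max-min fairness applied to the dominant
shares $x_j\max_i r_{ij}/c_i$.

\subsection{Chance-Constrained Allocation Model}

As in \cite{Lei25}, we now let the $r_{ij}$ be random and impose one chance
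constraint for each resource. Throughout, $\theta\in(0,1)$ and
\[
\eps=1-\theta,\qquad L=\log(1/\eps),\qquad q(X)=\inf\{t:\Prob(X>t)\le\eps\}.
\]
Thus $\Prob(X\le c)\ge\theta$ if and only if $q(X)\le c$. The law of $r_{ij}$ is only
known to lie in a set $\cP_{ij}$, and $\cP_j=(\cP_{ij})_i$ is the \emph{type} of user
$j$. She \emph{needs} resource $i$ if $\cP_{ij}\ne\{\delta_0\}$, and $R_j$ is the
set of resources that she needs.

\begin{assumption}\label{ass}
For each $i$, the variables $r_{i1},\dots,r_{id}$ are independent. Each $\cP_{ij}$
is nonempty and weakly compact, and each of its elements is either $\delta_0$ or a
law on $(0,\infty)$ whose support is an interval, possibly a point. Each $R_j$ is
nonempty.
\end{assumption}

We impose Assumption~\ref{ass} on true and reported types alike. The requirements of
one user for different resources may be dependent in any way. Define the \emph{loads}
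of a group $T\subseteq N$ by
\[
\ell_i(x,T)=\frac1{c_i}\,\sup\, q\Big(\sum_{j\in T}r_{ij}x_j\Big),\qquad
\ell(x,T)=\max_i\ell_i(x,T),\qquad \ell_i(x)=\ell_i(x,N),
\]
where the supremum is over all choices of laws from the sets $\cP_{ij}$. An
allocation $x\in\mathbb{R}^d_+$ is \emph{feasible} if $\ell_i(x)\le1$ for all $i$.
This says that $\Prob(\sum_j r_{ij}x_j\le c_i)\ge\theta$ for every resource and every
choice of laws. The \emph{dominant share} of user $j$ is $\ell(x,\{j\})=\mu_jx_j$,
where $\mu_j=\max_i\sup q(r_{ij})/c_i>0$.

\head{Ambiguity Sets.}
A variable $X\ge0$ is \emph{IFR} if $t\mapsto-\log\Prob(X>t)$ is convex on
$\mathbb{R}$, with the value $+\infty$ allowed. An \emph{IFR instance} is one in which
all laws in all the $\cP_{ij}$ are IFR. Singletons describe full information.
Mean--variance information is described by
\[
\cP_{ij}=\{\text{IFR laws with }\ \underline u_{ij}\le\E r_{ij}\le\bar u_{ij},\ \
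\mathrm{var}(r_{ij})\le\bar\sigma_{ij}^2\}.
\]
This set is weakly compact, since its second moments are bounded and weak limits of
IFR laws are IFR. For heavier tails, let $\cH_\alpha$, $\alpha>0$, be the class of
laws on $[0,\infty)$ for which $t\mapsto\Prob(X>t)^{-1/\alpha}$ is convex on
$\mathbb{R}$. It contains the IFR laws and the Pareto laws of index at least $\alpha$.

\head{Contracts.}
In DRF a user cannot consume more than her bundle. Here the bundle is a
\emph{contract} $(x',\cP')$, consisting of a number of jobs and a declared type, and
it permits any consumption that is stochastically no larger than the declared one.
Precisely, user $j$ \emph{can run $y$ jobs} on $(x',\cP')$ if, for each $i$ and each
$r$ with law in $\cP_{ij}$, there is an $r'$ with law in $\cP'_i$ such that
$yr\le_{\rm st}x'r'$. Let $u_j(x',\cP')$ be the supremum of these $y$. By scaling,
$u_j(x',\cP')=x'u_j(1,\cP')$.

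\begin{proposition}\label{prop:load}
(a) The supremum in $\ell_i(x,T)$ is attained, and $\ell_i(\cdot,T)$ is continuous.

(b) The load $\ell_i(x,T)$ is strictly increasing in $x_j$ if $j\in T$ and
$i\in R_j$. Otherwise it does not depend on $x_j$.

(c) Let $y_j=u_j(x_j',\cP_j')$ for $j\in T$, and let $\ell'$ and $R'$ be computed
from the types $\cP_j'$. Then $\ell_i(y,T)\le\ell_i'(x',T)$, and
$R_j\subseteq R_j'$ whenever $y_j>0$. Moreover, $u_j(x_j,\cP_j)=x_j$.
\end{proposition}

\subsection{Quantile Inequalities for Pooled Requirements}

In this subsection $X_1,\dots,X_d$ are independent, $S_T=\sum_{j\in T}X_j$ and
$S=S_N$. We first compare the pool with its individual members.

\begin{theorem}[Sharp subadditivity]\label{thm:sub}
Let $d\ge2$. The inequality $q(S)\le\sum_j q(X_j)$ holds for all independent IFR
variables $X_1,\dots,X_d$ if and only if $\theta\ge\theta_0$.
\end{theorem}

Necessity is the familiar computation for two identical exponential variables. The
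content of the theorem is that no IFR example is worse. Subadditivity, however, only
compares the pool with partitions of $N$. The core requires a comparison with all
overlapping groups at once, which is our main theorem.

\begin{theorem}[Core charges]\label{thm:charges}
Let $X_1,\dots,X_d$ be independent IFR variables and let $\theta\ge\theta_1$. There
are numbers $a_1,\dots,a_d$ such that
\begin{equation}\label{eq:core}
\sum_{j\in N}a_j=q(S),\qquad \sum_{j\in T}a_j\le q(S_T)\quad\text{for all }T\subseteq N.
\end{equation}
Explicitly, let $A=\{S>q(S)\}$. If $\Prob(A)=\eps$, one can take
\begin{equation}\label{eq:charges}
a_j=\E[X_j\mid A]-\frac{D_j}{D_1+\dots+D_d}\;\E[S-q(S)\mid A],
\end{equation}
where $D_j$ is the relative entropy of the law of $X_j$ given $A$ with respect to the
law of $X_j$. Otherwise one can take $a_j=\operatorname{ess\,sup}X_j$.
\end{theorem}

The first term of \eqref{eq:charges} is the usual expected shortfall contribution
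\cite{Denault01}. These contributions exceed $q(S)$ in total, and the difficulty is
to return the excess so that every group receives enough. We show that the
users outside a group can be given any fraction of the excess up to their joint
relative entropy. Relative entropy is superadditive for independent variables, so it
suffices that $\sum_jD_j\ge1$. We prove that $\sum_jD_j\ge L-\log(1+L)$, which
explains the value of $\theta_1$.

\begin{corollary}\label{cor}
Let $X_1,X_2,\dots$ be independent real random variables with log-concave survival
functions, and let $\theta\ge\theta_1$.

(a) If $\lambda_T\ge0$ and $\sum_{T\ni j}\lambda_T=1$ for all $j\in N$, then
$q(S)\le\sum_T\lambda_T\,q(S_T)$.

(b) If the $X_j$ are identically distributed and $\bar X_n=(X_1+\dots+X_n)/n$, then
$q(\bar X_n)$ is nonincreasing in $n$. Consequently,
$\Prob(\bar X_{n+1}>t)\le\Prob(\bar X_n>t)$ whenever the right side is at most
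$1-\theta_1$.
\end{corollary}

For symmetric log-concave densities, part (b) follows from Proschan's peakedness
theorem \cite{Proschan65}. Corollary~\ref{cor} removes the symmetry in the upper
$11.6\%$ of the distribution. For subadditivity, the tails need not be light.

\begin{theorem}[Heavy tails]\label{thm:heavy}
For $\alpha>1$, let $t_\alpha=13\cdot4^\alpha\alpha/(\alpha-1)^2$ and
$\theta(\alpha)=1-t_\alpha^{-\alpha}$. If $\theta\ge\theta(\alpha)$, then
$q(S)\le\sum_jq(X_j)$ for every $d$ and all independent $X_j$ with laws in
$\cH_\alpha$. For $\alpha\le1$ this fails at every level $\theta$.
\end{theorem}

The level $\theta(\alpha)$ is not optimized. Its point is that it depends neither on
$d$ nor on the relative sizes of the users.

\section{Stochastic Fairness Properties}\label{sec:prop}

The following properties of a feasible allocation $x$ become the usual ones when the
requirements are deterministic.

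\head{Pareto-Efficiency and Envy-Freeness.}
Envy is measured by the use that one user could make of the contract of another.

\begin{definition}
The allocation $x$ is \emph{Pareto-efficient} if there is no feasible $y\ge x$ with
$y\ne x$. It is \emph{envy-free} if $u_j(x_k,\cP_k)\le x_j$ for all $j,k$.
\end{definition}

\head{Sharing Incentive and the Core.}
With private capacities $c_i/d$ and confidence level $\theta$, user $j$ can run
exactly $1/(d\mu_j)$ jobs. With capacities $|T|c_i/d$, a group $T$ can run
$(y_j)_{j\in T}$ exactly when $\ell(y,T)\le|T|/d$.

\begin{definition}
The allocation $x$ has \emph{sharing incentive} if $\mu_jx_j\ge1/d$ for all $j$. It
is in the \emph{core} if there are no nonempty $T\subseteq N$ and $y$ such that
$\ell(y,T)\le|T|/d$ and $y_j>x_j$ for all $j\in T$.
\end{definition}

Every allocation in the core has sharing incentive. Note that a departing group
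keeps the benefit of pooling its own members' requirements.

\begin{theorem}\label{thm:core}
If $\theta\ge\theta_1$, every IFR instance has a feasible allocation that is
Pareto-efficient, envy-free and in the core. If $\theta<\theta_0$, then for each
$d\ge2$ there is an IFR instance with one resource and known laws in which no
feasible allocation has sharing incentive.
\end{theorem}

Thus three guarantees of competitive equilibrium from equal incomes survive,
although the feasible set need not be convex. The proof is in \ref{app:core}.

\section{A Progressive Filling Algorithm}\label{sec:alg}

We now let users report their types. Algorithm~\ref{alg} is the progressive filling
procedure of \cite{Ghodsi11,Parkes15}, with dominant shares and saturation both
measured by quantiles.

\begin{algorithm}[h]
\caption{Quantile DRF}\label{alg}
{\bf Initialize:} $x=0$ and $t=0$. All users are active.\\
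{\bf Step 1:} Increase $t$, keeping $x_j=t/\mu_j$ for every active user $j$, until
$\ell_i(x)=1$ for some resource $i$ that an active user needs.\\
{\bf Step 2:} Deactivate every user who needs a resource with $\ell_i(x)=1$. If an
active user remains, go to Step 1. Otherwise give each user $j$ the contract for
$x_j$ jobs of her reported type.
\end{algorithm}

By Proposition~\ref{prop:load}, Step 1 is a monotone search in one variable, and the
algorithm returns a feasible allocation after at most $\min\{d,m\}$ rounds.

\begin{definition}
A mechanism is \emph{group strategy-proof} if no nonempty set of users can change
their reports so that each member $j$ strictly increases the value $u_j$ of her
contract.
\end{definition}

\begin{theorem}\label{thm:drf}
Algorithm~\ref{alg} is Pareto-efficient, envy-free and group strategy-proof for every
$\theta$. It has sharing incentive on all IFR instances if $\theta\ge\theta_0$, and
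no mechanism does if $\theta<\theta_0$. For $\alpha>1$ and
$\theta\ge\theta(\alpha)$, it has sharing incentive whenever all laws are in
$\cH_\alpha$.
\end{theorem}

The proof is in \ref{app:alg}.

\section{Alternative Models}\label{sec:alt}

The following examples explain our definitions and assumptions. Except for the first,
they apply at every $\theta\in(0,1)$. Let $W$ have the triangular density $2w$ on
$[0,1]$, let $U_1,U_2$ be uniform on $[0,2]$, and let the three be independent.

\head{Expected Dominant Shares.}
In \cite{Lei25}, sharing incentive means that each expected dominant share is at
least $1/d$, and it is asserted for every sampled ambiguity set. Take $d=m=1$,
$c_1=1$ and $\theta>1/2$, with two scenarios $r\in\{1,3\}$ and the mean fixed at $2$.
Feasibility forces $x\le1/3$, so the expected dominant share is at most $2/3$. That
guarantee therefore cannot hold as stated.

\head{Convexity and Marginal-Cost Charges.}
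If $2\eta\le t\le1$, then
$\Prob(W+\eta U_1\le t)=\E(t-\eta U_1)^2=(t-\eta)^2+\eta^2/3$. Hence, for small
$x_2/x_1>0$,
\[
q(x_1W+x_2U_1)=x_2+\sqrt{\theta x_1^2-x_2^2/3}.
\]
This homogeneous function is strictly concave in $x_2$, so the feasible set is not
convex for one triangular and one uniform user. The marginal-cost (Euler) charge of
the first user is $x_1\,\partial q/\partial x_1=\theta x_1^2/\sqrt{\theta
x_1^2-x_2^2/3}$. It exceeds $q(x_1W)=\sqrt\theta\,x_1$, in violation of
\eqref{eq:core}.

\head{Dependent Users.}
Let $m=1$ and $r_j=W+\eta U_j$ for $j=1,2$, with $\eta>0$ small. The pair is jointly
log-concave. The same computation gives
\[
q(r_1+r_2)=2\eta+2\sqrt{\theta-\eta^2/6}>2\eta+2\sqrt{\theta-\eta^2/3}=q(r_1)+q(r_2),
\]
so sharing incentive is infeasible.

\head{No Shape Restriction.}
Let $r_1,r_2$ be independent, each equal to $1$ with probability $\theta$ and to
$1+K$ otherwise. Then $q(r_j)=1$ and $q(r_1+r_2)=2+K$. As $K$ grows, sharing
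incentive fails by an arbitrarily large factor.

\head{Joint Chance Constraints.}
Suppose that all capacities must suffice simultaneously with probability $\theta$.
Let $c=(2,2)$, and let two users have the requirement vectors $(U_1/(2\theta),1)$ and
$(1,U_2/(2\theta))$. Each can run one job on half of the cluster. When both run one
job on the whole cluster, the capacities suffice with probability only $\theta^2$.

\section{Conclusions}\label{sec:concl}

For independent IFR requirements, the four properties of DRF can be kept under
chance constraints exactly when $\theta\ge\theta_0$. For $\theta\ge\theta_1$,
envy-freeness and Pareto-efficiency can be combined with stability against every
group. Both ranges contain all confidence levels of $90\%$ or more, and both results
hold when, apart from the IFR property, only bounds on means and variances are known.

Three questions remain open. The first is whether Theorem~\ref{thm:charges} holds
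down to $\theta_0$. The second is whether it has an analogue for $\cH_\alpha$ with
$\alpha>1$. The third is computational: the charges \eqref{eq:charges} are explicit,
but the allocation in Theorem~\ref{thm:core} comes from a fixed-point argument.

\appendix

\section{Preliminaries and Properties of the Loads}

We use two results from the literature.

\begin{theorem}[\cite{Barlow63}]\label{thm:bmp}
A sum of independent IFR variables is IFR.
\end{theorem}

\begin{theorem}[Poincar\'e--Miranda; see \cite{Kulpa97}]\label{thm:pm}
Let $\Phi:\prod_j[0,b_j]\to\mathbb{R}^d$ be continuous. Suppose that
$\Phi_j(x)\ge1$ when $x_j=0$ and that $\Phi_j(x)\le1$ when $x_j=b_j$. Then
$\Phi(x)=(1,\dots,1)$ for some $x$.
\end{theorem}

Let $\zeta$ denote a standard exponential variable, and let $Z$ denote a Pareto
variable with $\Prob(Z>z)=z^{-\alpha}$ for $z\ge1$. The next lemma is the standard
description of our classes by concave transforms. A supporting line at the quantile
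is used in the same way, for the opposite inequality, in \cite[Lemma 2]{CLW26}.

\begin{lemma}\label{lem:rep}
An IFR variable $X$ has the law of $\psi(\zeta)$ for a nondecreasing concave function
$\psi$ on $(0,\infty)$ with $\psi(L)=q(X)$. In particular, $X$ is integrable, and for
some $\tau\ge0$,
\begin{equation}\label{eq:tangent}
\psi(z)\le q(X)+\tau(z-L)\qquad\text{for all }z>0.
\end{equation}
A variable with law in $\cH_\alpha$ has the same representation and supporting line
on $(1,\infty)$, with $Z$ in place of $\zeta$ and $\eps^{-1/\alpha}$ in place of $L$.
In both cases the support is an interval, and the only possible atom is its right
endpoint.
\end{lemma}

\noindent\textit{Proof.}
Let $\Lambda(t)=-\log\Prob(X>t)$ and $\psi(z)=\inf\{t:\Lambda(t)\ge z\}$. Then
$\psi(L)=q(X)$. By right continuity, $t<\psi(z)$ if and only if $\Lambda(t)<z$. This
gives $\Prob(\psi(\zeta)>t)=\Prob(X>t)$. It also shows that
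$\{(z,t):t<\psi(z)\}$ is convex, so $\psi$ is concave. Being convex and
nondecreasing, and zero on $(-\infty,0)$, the function $\Lambda$ is continuous to the
left of the right endpoint and strictly increasing where $0<\Lambda<\infty$. This
proves the last claim. For $\cH_\alpha$, argue in the same way with
$\Prob(X>t)^{-1/\alpha}$. \hfill$\Box$

\head{Proof of Proposition~\ref{prop:load}.}
(a) The law of $\sum_{j\in T}r_{ij}x_j$ is weakly continuous in $x$ and in the laws
of the $r_{ij}$. Its support is an interval, so its quantile function is continuous
at $\theta$. Hence $q(\sum_{j\in T}r_{ij}x_j)$ is jointly continuous in $x$ and the
laws. Compactness of the $\cP_{ij}$ gives both claims.

(b) The second statement is clear. For the first, let $x_j'>x_j$ and choose laws that
attain $\ell_i(x,T)$. We may assume that $r=r_{ij}>0$ almost surely, since replacing
$\delta_0$ by another element of $\cP_{ij}$ cannot lower the quantile. Let $V$ be the
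sum of the other terms, and put $Y=V+x_jr$, $Y'=V+x_j'r$ and $t=q(Y)$. Then
\[
\Prob(Y'>t)=\Prob(Y\ge t)+\Prob(Y<t<Y'),\qquad \Prob(Y\ge t)\ge\eps.
\]
We must show that $\Prob(Y'>t)>\eps$, and this is clear if $\Prob(Y<t)=0$. Otherwise
the support of $(V,r)$, which is a product of intervals, contains a point with $Y<t$
and a point with $Y\ge t$ and $r>0$. At the point of the segment between them where
$Y=t$, we have $r>0$ and so $Y'>t$. A nearby point of the segment therefore satisfies
the open condition $Y<t<Y'$, which consequently has positive probability.

(c) Suppose that each $j\in T$ can run $\hat y_j$ jobs on $(x_j',\cP_j')$. Choose laws
that attain $\ell_i(\hat y,T)$, and for each of them a dominating law as in the
definition of a contract. The stochastic order is preserved by independent sums, so
$\ell_i(\hat y,T)\le\ell_i'(x',T)$. For $T=\{j\}$ this gives
$\mu_j\hat y_j\le\mu_j'x_j'$, so $y_j$ is finite and $u_j(x_j,\cP_j)=x_j$. Now let
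$\hat y\to y$ and use (a). The claim about $R_j$ holds because zero does not dominate
a positive variable. \hfill$\Box$

\section{Proofs of the Quantile Inequalities}

\subsection{Sharp Subadditivity}

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:sub}.}}
Let $\zeta_1,\zeta_2$ be independent standard exponential variables. If $L<L_0$, then
$\Prob(\zeta_1+\zeta_2>2L)=(1+2L)e^{-2L}>\eps$, so
\begin{equation}\label{eq:counter}
q(\zeta_1+\zeta_2)>2L=q(\zeta_1)+q(\zeta_2).
\end{equation}
Adding $d-2$ constants gives a counterexample for every $d\ge2$.

Now let $L\ge L_0$. By Theorem~\ref{thm:bmp} and induction, it suffices to treat
$d=2$. By \eqref{eq:tangent},
\[
\Prob\big(X_1+X_2>q(X_1)+q(X_2)\big)\le\Prob\big(\tau_1(\zeta_1-L)+\tau_2(\zeta_2-L)>0\big).
\]
We show that the right side is at most $\eps$. This is clear if $\tau_1\tau_2=0$. By
scaling, symmetry and continuity, we may assume that $\tau_1+\tau_2=1$ and that
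$\rho=\tau_2/\tau_1\in(0,1)$. The right side then equals
\[
\frac{\tau_1e^{-L/\tau_1}-\tau_2e^{-L/\tau_2}}{\tau_1-\tau_2}
=\eps\,\frac{e^{-L\rho}-\rho e^{-L/\rho}}{1-\rho}.
\]
So we need $\rho(1-e^{-L/\rho})\le1-e^{-L\rho}$. With $\rho=e^{-v}$, this reads
$f(v)\le v$, where
\[
f(v)=\log\big(1-e^{-Le^{v}}\big)-\log\big(1-e^{-Le^{-v}}\big).
\]
Let $H(z)=(e^z-1-z)/z=\sum_{k\ge1}z^k/(k+1)!$. We have $f(0)=0$ and
\[
f'(v)=\frac1{1+H(Le^v)}+\frac1{1+H(Le^{-v})},
\]
which is at most $1$ exactly when $H(Le^v)H(Le^{-v})\ge1$. The Cauchy--Schwarz
inequality, applied to the series, gives
$H(Le^v)H(Le^{-v})\ge H(L)^2\ge H(L_0)^2=1$. \hfill$\Box$

\subsection{Core Charges}

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:charges}.}}
By Theorem~\ref{thm:bmp}, every $S_T$ is IFR. Suppose first that $\Prob(A)<\eps$.
Since $\Prob(S\ge q(S))\ge\eps$, the variable $S$ has an atom at $q(S)$. By
Lemma~\ref{lem:rep}, $q(S)=\sum_jb_j$ with $b_j=\operatorname{ess\,sup}X_j$, and this
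atom has mass at least $\eps$. Each $S_T$ then equals its largest value
$\sum_{j\in T}b_j$ with probability at least $\eps$. Its function $\psi$ takes this
value on $(L,\infty)$, and by continuity also at $L$. Hence
$q(S_T)=\sum_{j\in T}b_j$, and $a_j=b_j$ satisfies \eqref{eq:core}.

From now on let $\Prob(A)=\eps$, and put $\Delta=\E[S-q(S)\mid A]>0$. For
$U\subseteq N$ write $X_U=(X_j)_{j\in U}$ and define
\[
G_U=\frac{\Prob(A\mid X_U)}{\eps},\qquad D_U=\E[G_U\log G_U]=\E[\log G_U\mid A]\in[0,L].
\]
The variable $G_U$ is the density of the law of $X_U$ given $A$ with respect to its
unconditional law. Thus $D_{\{j\}}=D_j$, and we write $G_j=G_{\{j\}}$. If $Y\ge0$ is
a function of $X_U$ and $\log Y$ is integrable on $A$, then
$\E[Y/G_U\mid A]\le\E Y$, and Jensen's inequality gives the standard bound
\begin{equation}\label{eq:gibbs}
\E[\log Y\mid A]\le D_U+\log\E Y .
\end{equation}

\medskip\noindent\emph{Step 1: superadditivity.}
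Take $Y=\prod_{j\in U}G_j$ in \eqref{eq:gibbs}. By independence $\E Y=1$, and we
obtain the well-known inequality (see \cite{Csiszar84})
\begin{equation}\label{eq:super}
\sum_{j\in U}D_j\le D_U.
\end{equation}

\medskip\noindent\emph{Step 2: the individual entropies sum to at least one.}
Let $0<s<1/\Delta$. Apply \eqref{eq:gibbs} with $U=\{j\}$ and $Y=e^{sX_j}$, and sum
over $j$. By independence,
\begin{equation}\label{eq:dv}
\sum_jD_j\ge s\,\E[S\mid A]-\log\E e^{sS}=s\Delta-\log\E e^{s(S-q(S))}.
\end{equation}
By Lemma~\ref{lem:rep}, $S-q(S)$ has the law of $\varphi(\zeta)$, where $\varphi$ is
nondecreasing and concave and $\varphi(L)=0$. The function
$\chi(z)=\varphi(z)-\Delta(z-L)$ is concave, vanishes at $L$, and satisfies
\[
\int_L^\infty\chi(z)e^{-z}\,dz=\E(S-q(S))^+-\Delta\eps=0.
\]
It therefore has a zero $z_0>L$. By concavity, $\chi\ge0$ on $[L,z_0]$ and $\chi\le0$
elsewhere. For $z\ge L$, convexity of the exponential and monotonicity of $\varphi$
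give
\[
e^{s\varphi(z)}-e^{s\Delta(z-L)}\le s\,e^{s\varphi(z)}\chi(z)\le s\,e^{s\varphi(z_0)}\chi(z).
\]
For $z<L$ the left side is nonpositive. Integrating against $e^{-z}dz$ yields
\[
\E e^{s(S-q(S))}\le\E e^{s\Delta(\zeta-L)}=\frac{e^{-s\Delta L}}{1-s\Delta}.
\]
Insert this in \eqref{eq:dv} and choose $s\Delta=L/(1+L)$. Since $L\ge L_1$,
\begin{equation}\label{eq:one}
\sum_jD_j\ge L-\log(1+L)\ge1 .
\end{equation}

\medskip\noindent\emph{Step 3: comparison of a group with its complement.}
Fix $T$ with $\emptyset\ne T\ne N$, and let $U=N\setminus T$. Define
\[
Y=S_U-q(S)+q(S_T),\qquad \delta=\E[Y\mid A],\qquad \kappa=\E[S_T-q(S_T)\mid A],
\]
so that $\delta+\kappa=\Delta$. We claim that
\begin{equation}\label{eq:key}
\delta\ge\Delta\min\{1,D_U\}.
\end{equation}
All these quantities depend only on the joint law of $(S_T,X_U)$. We may therefore
take $S_T=\psi(\zeta)$ with $\zeta$ independent of $X_U$, where $\psi$ and $\tau$ are
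given by Lemma~\ref{lem:rep} for $S_T$. Then
\[
A=\{\psi(\zeta)-q(S_T)+Y>0\}.
\]
Condition on a value of $X_U$ with $G_U>0$. The set of values of $\zeta$ for which $A$
occurs is a half-line of probability $\eps G_U$, so its left endpoint is
$L-\log G_U$. This has two consequences. First, \eqref{eq:tangent} gives
$\tau(z-L)+Y>0$ for all $z>L-\log G_U$, and hence $Y\ge\tau\log G_U$. Second, the
memoryless property gives $\E[\zeta-L\mid A,X_U]=1-\log G_U$. Taking expectations
given $A$, and using $S_T-q(S_T)\le\tau(\zeta-L)$, we obtain
\[
\delta\ge\tau D_U,\qquad \kappa\le\tau(1-D_U).
\]
If $D_U\ge1$, then $\kappa\le0$ and so $\delta\ge\Delta$. If $D_U<1$, then
\[
(1-D_U)\,\delta\ge\tau D_U(1-D_U)\ge D_U\,\kappa,
\]
which rearranges to $\delta\ge D_U\Delta$. This proves \eqref{eq:key}.

\medskip\noindent\emph{Step 4: the charges.}
By \eqref{eq:one}, the weights $w_j=D_j/\sum_kD_k$ are well defined. The charges
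\eqref{eq:charges} sum to $\E[S\mid A]-\Delta=q(S)$. For $T$ and $U$ as in Step 3,
\eqref{eq:super} and \eqref{eq:one} give $\sum_{j\in U}w_j\le\min\{1,D_U\}$. By
\eqref{eq:key},
\[
\sum_{j\in U}a_j=q(S)-q(S_T)+\delta-\Delta\sum_{j\in U}w_j\ \ge\ q(S)-q(S_T).
\]
Subtracting from $\sum_{j\in N}a_j=q(S)$ gives $\sum_{j\in T}a_j\le q(S_T)$.
\hfill$\Box$

\head{Proof of Corollary~\ref{cor}.}
(a) For nonnegative variables, \eqref{eq:core} gives
\[
q(S)=\sum_T\lambda_T\sum_{j\in T}a_j\le\sum_T\lambda_Tq(S_T).
\]
The inequality is unchanged by translating the $X_j$, so it holds for variables that
are bounded below. In general, condition each $X_j$ on $X_j>-n$ for large $n$. The
conditional survival function $\min\{1,\Prob(X_j>t)/\Prob(X_j>-n)\}$ is log-concave.
As $n\to\infty$ the sums converge weakly to the $S_T$, whose supports are intervals,
so the quantiles converge.

(b) Apply (a) with $d=n+1$ and $\lambda_T=1/n$ on the sets of size $n$. For the last
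claim let $p=\Prob(\bar X_n>t)$. If $p>0$, take $\eps=p$ to get
$q(\bar X_{n+1})\le q(\bar X_n)\le t$. If $p=0$, then $X_1\le t$ almost surely.
\hfill$\Box$

\subsection{Heavy Tails}

\begin{lemma}\label{lem:heavy}
Let $\alpha>1$. Let $V$ and $M$ be the sum and the maximum of finitely many
independent positive variables, and suppose that $\nu=\E V$ satisfies
$2^{\alpha+2}e\nu\le1$. Then
$\E\big[\max\{1-V,M\}^{-\alpha}\big]\le1+13\cdot4^\alpha\nu$.
\end{lemma}

\noindent\textit{Proof.}
On $\{V\le1/2\}$, convexity gives $(1-V)^{-\alpha}\le1+2^{\alpha+1}V$. This event
therefore contributes at most $1+2^{\alpha+1}\nu$.

On $\{V>1/2\}$, let $K=\lfloor1/(2M)\rfloor$, so that
$M^{-\alpha}\le(2K+2)^\alpha\le2^{\alpha(K+1)}$. Markov's inequality gives
$\Prob(V>1/2)\le2\nu$. For $k\ge1$, multiply each summand by $2k$, truncate it at
$1$, and call the resulting sum $B$. On $\{V>1/2,\ K=k\}$ no truncation occurs, and
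$B>k$. Since $B$ is a sum of independent variables in $[0,1]$ and $\E B\le2k\nu$, we
have $\E z^B\le e^{2k\nu(z-1)}$ for $z\ge1$. The choice $z=1/(2\nu)$ gives
$\Prob(B>k)\le(2e\nu)^k$. Hence $\{V>1/2\}$ contributes at most
\[
2^\alpha\Big(2\nu+\sum_{k\ge1}(2^{\alpha+1}e\nu)^k\Big)\le2^{\alpha+1}\nu+4e\,4^\alpha\nu.
\]
Finally, $2^{\alpha+2}+4e\,4^\alpha\le(2+4e)4^\alpha\le13\cdot4^\alpha$. \hfill$\Box$

\head{Proof of Theorem~\ref{thm:heavy}.}
Let $\alpha>1$ and $t=\eps^{-1/\alpha}\ge t_\alpha$. By Lemma~\ref{lem:rep},
\[
\Prob\Big(S>\sum_jq(X_j)\Big)\le\Prob\Big(\sum_j\tau_j(Z_j-t)>0\Big),
\]
where the $Z_j$ are independent copies of $Z$. Discard the terms with $\tau_j=0$. If at
most one term remains, the right side is at most $\eps$. Otherwise normalize so that
$\sum_j\tau_j=1$, and put $V_j=\tau_jZ_j/t$. Let $V^{(j)}$ and $M^{(j)}$ be the sum and
the maximum of the $V_k$ with $k\ne j$. We split according to the largest term, as in
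\cite{AK06}:
\begin{align*}
\Prob\Big(\sum_jV_j>1\Big)&=\sum_j\Prob\big(V_j>\max\{1-V^{(j)},M^{(j)}\}\big)\\
&\le t^{-\alpha}\sum_j\tau_j^\alpha\,\E\big[\max\{1-V^{(j)},M^{(j)}\}^{-\alpha}\big].
\end{align*}
Since $t\ge t_\alpha$,
\[
\E V^{(j)}=\frac{\alpha(1-\tau_j)}{(\alpha-1)t}\le\frac{(\alpha-1)(1-\tau_j)}{13\cdot4^\alpha}.
\]
Lemma~\ref{lem:heavy} applies, because $4e(\alpha-1)\le13\cdot2^\alpha$. It bounds
the $j$th expectation by $1+(\alpha-1)(1-\tau_j)$, which is at most
$\tau_j^{1-\alpha}$ by convexity. The probability is thus at most
$t^{-\alpha}\sum_j\tau_j=\eps$.

For $\alpha\le1$, the class $\cH_\alpha$ contains the Pareto law of index $1$, which
is a known counterexample (see \cite{CLW26}). Indeed, two independent copies and
$t=1/\eps$ give $\Prob(Z_1+Z_2>2t)=1/t+\log(2t-1)/(2t^2)>\eps$. \hfill$\Box$

\section{Proof of the Stochastic Fairness Properties}\label{app:core}

Corollary~\ref{cor}(a) supplies the balancedness condition of Scarf's theorem on the
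core \cite{Scarf67}. To obtain envy-freeness and Pareto-efficiency as well, we
construct balancing weights directly.

\head{Proof of Theorem~\ref{thm:core}.}
Let $\theta<\theta_0$. Take one resource of capacity $dL$, two users with standard
exponential requirements, and $d-2$ users with the constant requirement $L$. Sharing
incentive requires $x_j\ge1$ for all $j$, which is infeasible by \eqref{eq:counter}.

Now let $\theta\ge\theta_1$, and fix an integer $n\ge d$. For nonempty $T\subseteq N$
and $j\in N$ define
\[
s_T(x)=\frac{|T|}{d}-\ell(x,T),\qquad \lambda_T(x)=e^{ns_T(x)},\qquad
\sigma_j(x)=\Big(1-\max_{i\in R_j}\ell_i(x)\Big)^+,
\]
\[
\Phi_j(x)=n\sigma_j(x)+\sum_{T\ni j}\lambda_T(x).
\]
The map $\Phi$ is continuous on $\prod_j[0,2/\mu_j]$. If $x_j=0$, then
$\Phi_j\ge\lambda_{\{j\}}\ge1$. If $x_j=2/\mu_j$, then $\sigma_j=0$ and $s_T\le-1$
for all $T\ni j$, so $\Phi_j\le2^de^{-n}\le1$. By Theorem~\ref{thm:pm} there is a
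point $x=x^{(n)}$ with $\Phi_j(x)=1$ for all $j$. All terms of $\Phi_j$ are
nonnegative, so
\begin{equation}\label{eq:approx}
\ell(x,T)\ge|T|/d\quad\text{for all }T,\qquad \sigma_j(x)\le1/n\quad\text{for all }j.
\end{equation}

\emph{The point $x$ is nearly feasible.} Suppose that $\ell_i(x)>1$, and let $N_i$ be
the set of users who need $i$. For $j\in N_i$ we have $\sigma_j=0$, and hence
$\sum_{T\ni j}\lambda_T=1$. For the other users this sum is at most $1$, so
$\sum_T\lambda_T|T|\le d$. Choose laws that attain $\ell_i(x)$, and let $a_j$ be the
charges of Theorem~\ref{thm:charges} for the variables $r_{ij}x_j/c_i$, $j\in N_i$.
Then
\[
\ell_i(x)=\sum_T\lambda_T\sum_{j\in T\cap N_i}a_j\le\sum_T\lambda_T\,\ell(x,T)
=\sum_T\lambda_T\frac{|T|}{d}-\sum_Ts_Te^{ns_T}\le1+\frac{2^d}{n},
\]
where we used $-se^{ns}\le1/n$ for all real $s$. Thus $\ell_i(x)\le1+2^d/n$ for every
resource.

\emph{The point $x$ is envy-free.} Suppose that $u_j(x_k,\cP_k)>x_j$, so that
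$j\neq k$. For $T\subseteq N\setminus\{j,k\}$, apply Proposition~\ref{prop:load}(c) to
$T\cup\{j\}$, giving $j$ the contract of $k$ and the others their own contracts. This
yields $\ell(x,T\cup\{j\})\le\ell(x,T\cup\{k\})$, with strict inequality for
$T=\emptyset$. It also yields $R_j\subseteq R_k$, so $\sigma_j\ge\sigma_k$. The sets
that contain both users contribute equally to $\Phi_j$ and $\Phi_k$. Hence
$\Phi_j(x)>\Phi_k(x)$, a contradiction.

Let $x^*$ be a limit point of $x^{(n)}$ as $n\to\infty$. It is feasible by continuity
of the loads. It is envy-free because the conditions $x_ku_j(1,\cP_k)\le x_j$ are
closed. By \eqref{eq:approx}, every user needs a resource with $\ell_i(x^*)=1$, so
$x^*$ is Pareto-efficient by Proposition~\ref{prop:load}(b). Also by
\eqref{eq:approx}, each nonempty $T$ has a resource with $\ell_i(x^*,T)\ge|T|/d$, and
some member of $T$ needs this resource. If $y_j>x_j^*$ for all $j\in T$, then
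$\ell_i(y,T)>|T|/d$. Hence $x^*$ is in the core. \hfill$\Box$

\section{Proof for the Progressive Filling Algorithm}\label{app:alg}

Apart from sharing incentive, the arguments adapt those for deterministic DRF
\cite{Ghodsi11,Parkes15}, with Proposition~\ref{prop:load} in place of linearity.

\head{Proof of Theorem~\ref{thm:drf}.}
Let $x$ be the output and put $t_j=\mu_jx_j$. The resource $i$ that deactivated user
$j$ is a \emph{bottleneck} for her: $i\in R_j$, $\ell_i(x)=1$, and $t_k\le t_j$ for
every user $k$ who needs $i$. Pareto-efficiency now follows from
Proposition~\ref{prop:load}(b).

\emph{Envy-freeness.} If $u_j(x_k,\cP_k)>x_j$, then Proposition~\ref{prop:load}(c)
gives $t_k>t_j$ and $R_j\subseteq R_k$. Thus $k$ needs the bottleneck of $j$, which is
a contradiction.

\emph{Sharing incentive.} Let $i$ be a bottleneck for $j$. Apply Theorem~\ref{thm:sub},
or Theorem~\ref{thm:heavy}, to laws that attain $\ell_i(x)$. This gives
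\[
1=\ell_i(x)\le\sum_{k:\,i\in R_k}\ell_i(x,\{k\})\le\sum_{k:\,i\in R_k}t_k\le d\,t_j .
\]
The impossibility for $\theta<\theta_0$ is part of Theorem~\ref{thm:core}.

\emph{Group strategy-proofness.} Let a nonempty set $C$ change its reports, and mark
the resulting run by primes. Put $y_j=u_j(x_j',\cP_j')$, so that $y_j=x_j'$ for
$j\notin C$. By Proposition~\ref{prop:load}(c), $y$ is feasible for the true types and
$t_j'\ge\mu_jy_j$. Suppose that $y_j>x_j$ for all $j\in C$. Then $t_j'>t_j$ on $C$.
Among the users with $t_k\ne t_k'$, choose $k$ to minimize $s=\min\{t_k,t_k'\}$.

Suppose that $t_k=s<t_k'$, and let $i$ be a bottleneck for $k$ in the truthful run.
Every user $j$ who needs $i$ has $t_j\le s$, and so $t_j'\ge t_j$ by the choice of
$s$. Whether or not $j\in C$, it follows that $y_j\ge x_j$, with strict inequality for
$j=k$. Hence $\ell_i(y)>\ell_i(x)=1$, which contradicts the feasibility of $y$.

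Suppose instead that $t_k'=s<t_k$. Let $i$ be a bottleneck for $k$ in the primed run,
and let $T$ be the set of users who report a need for $i$. Every $j\in T$ has
$t_j'\le s$, and so $t_j\ge t_j'$ by the choice of $s$. Thus $T\cap C=\emptyset$, and
$x_j\ge x_j'$ on $T$, with strict inequality for $j=k$. Hence
$\ell_i(x)\ge\ell_i(x,T)>\ell_i(x',T)=\ell_i'(x')=1$, which contradicts the
feasibility of $x$. \hfill$\Box$

\end{document}
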